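# Saturated locally D-optimal designs for first order Poisson models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first order Poisson model is considered with any number of binary or continuous factors, all having nonzero effects. For almost all parameter values we determine every saturated locally D-optimal design. Only the corner design can occur, unless at least seven effects are smaller than $\log 2$ in absolute value and three of these absolute values coincide. The number seven is sharp. When all effects are equal, the other saturated optimal designs are exactly the symmetric balanced incomplete block designs with block size at most half the number of factors, each augmented by a control run and optimal on an explicit interval. For models without interactions this answers a question of Kahle, Oelbermann and Schwabe.

## 1. Introduction

The information matrix of a generalized linear model depends on the unknown parameters, so designs are commonly optimized at a fixed parameter point (Chernoff, 1953). For several factors, many of the known analytic solutions are saturated: they have as many support points as the model has parameters. They are usually found by guessing the support and then applying the equivalence theorem. This does not show whether some other support is optimal where the guess fails.

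For Poisson models the usual guess is the *corner design*. It consists of the vertex of highest intensity and one point on each edge leaving that vertex. Russell et al. (2009) proved its D-optimality on $[0,1]^\nu$ when all effects are at least $2$ in absolute value, and Schmidt and Schwabe (2017) extended this to other intensities. For binary factors its region of optimality was found by Graßhoff et al. (2013, 2018). Idais (2019) treated arbitrary intensities. His Theorem 5.1 lists all saturated D-optimal designs for two binary factors, whereas his Theorem 5.3, for $\nu$ factors, concerns the corner design only. Yang et al. (2016) gave a criterion for checking any prescribed saturated support.

Much less is known about which supports actually occur. Graßhoff et al. (2015) showed that for three binary factors with nonzero effects only the corner design does. Kahle et al. (2016, Question 3.7 of the arXiv version) asked whether this holds in general. They confirmed it numerically for four factors and regarded larger cases as out of reach. The analogous classification for the Bradley–Terry model is due to Kahle et al. (2021).

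We answer the question for first order models with any number of factors. The answer is affirmative whenever no three effects have the same absolute value, and this remains true when factors are continuous (Theorem 5.1). For almost every parameter point this yields an explicit necessary and sufficient condition for the existence of a saturated D-optimal design (Theorem 5.2). If ties are allowed, the answer is affirmative for $\nu\le6$ and negative for every $\nu\ge7$ (Corollary 5.1). The smallest counterexample is the Fano plane.

Section 2 fixes the notation. Section 3 derives an inequality that links the effect of a factor to the number of runs in which it is active. Section 4 settles the case of equal effects. Section 5 treats arbitrary effects by a counting argument.

## 2. Preliminary

### 2.1. Model specification

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_\nu$, where each $\mathcal X_i$ is $\{0,1\}$ or $[0,1]$. Let $f(x)=(1,x^{\mathsf T})^{\mathsf T}$ and $p=\nu+1$. The Poisson model with log link has intensity $u(x)=\exp(f^{\mathsf T}(x)\beta)$. Throughout we assume $\beta_i\ne0$ for $1\le i\le\nu$.

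The intercept only rescales the information, and the reflection $x_i\mapsto1-x_i$ changes the sign of $\beta_i$. We may therefore take $\beta_0=0$ and $\beta_i=-b_i<0$. Put
$$t_i=e^{b_i}>1,\qquad q(x)=1/u(x)=\prod_i t_i^{x_i}.$$
We write $e_i$ for the unit vectors, $|x|=\sum_i x_i$, and $u(C)=\sum_{s\in C}u(s)$ for a finite set $C$.

### 2.2. Optimal designs

A design $\xi$ is a finitely supported probability measure on $\mathcal X$. It is locally D-optimal, or *optimal* for short, if it maximizes the determinant of $M(\xi)=\int uff^{\mathsf T}d\xi$. Put $Q(x)=p^{-1}f^{\mathsf T}(x)M^{-1}(\xi)f(x)$. By the equivalence theorem (Kiefer and Wolfowitz, 1960; Silvey, 1980), $\xi$ is optimal if and only if
$$Q(x)\le q(x)\quad\text{for all }x\in\mathcal X,\tag{2.1}$$
and then equality holds on the support. The optimal information matrix is unique. On $\{0,1\}^\nu$ it is therefore invariant under permutations of factors with equal effects.

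A saturated optimal design has equal weights on a set $S$ of $p$ affinely independent points. We identify the design with $S$. If $\ell_s(x)$, $s\in S$, are the barycentric coordinates of $x$, then
$$Q(x)=\sum_{s\in S}q(s)\,\ell_s(x)^2 .\tag{2.2}$$
For a direction $d\neq0$ put $h_s=\ell_s(d)-\ell_s(0)$ and $A=A(d)=\sum_s q(s)h_s^2>0$. Then
$$\sum_s h_s=0,\qquad \sum_s h_s\,s=d.\tag{2.3}$$
Since $Q(s+zd)=q(s)(1+2zh_s)+z^2A$, an optimal $S$ satisfies
$$z^2A\,u(s)+2zh_s\le q(d)^z-1\qquad\text{whenever } s\in S,\ s+zd\in\mathcal X.\tag{2.4}$$

The corner design is $\{0,a_1e_1,\dots,a_\nu e_\nu\}$, where $a_i=1$ for a binary factor and $a_i=\min(1,2/b_i)$ for a continuous one.

**Remark 2.1.** Let $P(r)=t^r-R(r)$, where $t>1$ and $R$ is a polynomial of degree at most two. As $P'''>0$, all third divided differences of $P$ are positive. In particular, if $P(0)=P(k)=0$ for some $k>0$, then $P(r)/(r(r-k))$, extended by continuity, is increasing.

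## 3. Necessary conditions on the support

We first reduce the problem to binary factors.

**Lemma 3.1.** *Let $S$ be optimal. Each factor $i$ satisfies one of the following.*

*(a) Exactly one $s\in S$ has $s_i\ne0$, and $s=a_ie_i$.*

*(b) All $s\in S$ have $s_i\in\{0,1\}$, and at least two have $s_i=1$.*

*Proof.* Take $d=e_i$ and $b=b_i$. Suppose that $0<s_i<1$ for some $s\in S$, and put $v=bs_i$. Letting $z\to0$ from both sides in (2.4) gives $h_s=b/2$. The choice $z=-s_i$ then gives $s_i^2Au(s)\le e^{-v}-1+v<v^2/2$. Hence $q(s)h_s^2>A/2$, so there is only one such $s$.

Suppose also that $C=\{w\in S:w_i=1\}$ is nonempty. By (2.3), $H=\sum_{w\in C}h_w=1-v/2$. Summing (2.4) with $z=-1$ over $C$ gives
$$A\,u(C)\le 2H-(1-e^{-b})\le 1-v+e^{-v}<2H^2 .$$
By the Cauchy–Schwarz inequality, $\sum_{C}q(w)h_w^2\ge H^2/u(C)>A/2$. Together with the term of $s$ this exceeds $A$, which is impossible.

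Thus, if (b) fails, exactly one $s$ has $s_i\neq0$, and $\ell_s(x)=x_i/s_i$. For $z\in\mathcal X_i$ we get $q(s)z^2/s_i^2\le Q(ze_i)\le e^{bz}$. Taking $z=s_i$ shows that $s=s_ie_i$. The inequality now says that $s_i$ maximizes $z^2e^{-bz}$ on $\mathcal X_i$, so $s_i=a_i$. ∎

If all factors are of kind (a), then $S$ is the corner design. Otherwise, delete the factors of kind (a) and their points $a_ie_i$. On the remaining face the barycentric coordinates of the deleted points vanish. By (2.1) and (2.2), what is left is an optimal saturated design on a binary cube in which every factor is of kind (b). We call such a design a *core*.

For $S\subseteq\{0,1\}^\nu$ write $C_i=\{s\in S:s_i=1\}$ and $n_i=\#C_i$. By affine independence, the $C_i$ are distinct, nonempty, proper subsets of $S$.

**Lemma 3.2.** *Let $S$ be optimal on $\{0,1\}^\nu$. Let $d=e_i$ or $d=e_i-e_j$, with $T=q(d)\ge1$. Put $S^\pm=\{s\in S:s\pm d\in\{0,1\}^\nu\}$ and $m_\pm=\#S^\pm$. Then*

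*(i) $q(s)h_s^2\ge(1-1/T)A$ for every $s\in S^-$;*

*(ii) $(T-1)\bigl[m_+-m_--m_+(m_--1)(T-1)\bigr]\ge0$, and equality implies $h_s=0$ for all $s\notin S^-\cup S^+$.*

*Proof.* Apply (2.3) to the affine function $2x_i-1$ if $d=e_i$, and to $x_i-x_j$ otherwise. In both cases
$$\sum_{S^-}h_s-\sum_{S^+}h_s=2 .$$
For every real $\theta$ we have $q(s)h_s^2/A\ge2\theta h_s-\theta^2Au(s)$. Use this with $\theta$ on $S^-$ and with $\theta-1$ on $S^+$, and bound $Au(s)$ by (2.4). This gives
$$\frac{q(s)h_s^2}{A}\ge\begin{cases}\ \ \,2\theta(1-\theta)h_s+\theta^2(1-1/T),&s\in S^-,\\ -2\theta(1-\theta)h_s-(1-\theta)^2(T-1),&s\in S^+.\end{cases}$$
The choice $\theta=1$ proves (i).

Put $\alpha=m_-(1-1/T)$ and $\gamma=m_+(T-1)$. Let $\rho\ge0$ be the sum of $q(s)h_s^2/A$ over $s\notin S^-\cup S^+$. Summation gives
$$1-\rho\ge4\theta(1-\theta)+\theta^2\alpha-(1-\theta)^2\gamma .$$
For $\theta=(1+\gamma)/(2+\gamma)$ this reads $(2+\gamma)^2\rho\le(1+\gamma)(\gamma-\alpha-\alpha\gamma)$. The expression in (ii) equals $T(\gamma-\alpha-\alpha\gamma)$. ∎

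**Corollary 3.1.** *Let $S$ be optimal on $\{0,1\}^\nu$.*

*(i) If $n_i\ge2$, then $n_i\le\nu/2$ and*
$$t_i-1\le\frac{p-2n_i}{(p-n_i)(n_i-1)}<\frac1{n_i-1}.$$

*(ii) If $i\ne j$ and $n_i=n_j$, then $t_i=t_j$ or $\#(C_i\setminus C_j)=1$.*

*(iii) If $C_i\setminus C_j=\{s\}$ and $C_j\setminus C_i=\{s'\}$, then $s-s'=e_i-e_j$.*

*Proof.* Part (i) is Lemma 3.2(ii) for $d=e_i$. For the other parts, assume $t_i\ge t_j$ and take $d=e_i-e_j$. Then $m_+=m_-=m\ge1$, and the expression in Lemma 3.2(ii) is $-m(m-1)(T-1)^2$. It must vanish, which proves (ii). In (iii) the equality case gives $e_i-e_j=h_ss+h_{s'}s'$. Comparing coordinates $i$ and $j$ yields $h_s=1$ and $h_{s'}=-1$. ∎

## 4. Model with equal effects

In this section $t_1=\dots=t_\nu=t$. A *symmetric $(\nu,k)$-design* is a family of $\nu$ subsets of size $k$ of $\{1,\dots,\nu\}$ such that each element lies in $k$ of them and each pair in $\lambda=k(k-1)/(\nu-1)$ of them. We regard its blocks as points of $\{0,1\}^\nu$. Replacing an orbit of points by a block design is a classical device in the theory of weighing designs (see Jacroux and Notz, 1983).

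Let $\xi_k$ put weight $1/p$ on $0$ and spread the remaining weight uniformly over the vertices with $|x|=k$. The origin together with a symmetric $(\nu,k)$-design has the same information matrix as $\xi_k$.

**Lemma 4.1.** *Let $2\le k\le\nu/2$ and $\kappa=(k-1)/(\nu-k)$. The design $\xi_k$ is optimal on $\mathcal X$ if and only if*
$$(k-1)(k+\kappa)+t^{-k}\le k^2/t\quad\text{and}\quad(k+1)(k-\kappa)+t^{-k}\le k^2t.\tag{4.1}$$
*The solutions $t>1$ form a compact interval $I(\nu,k)\subset(1,k/(k-1))$ of positive length.*

*Proof.* In terms of the regression functions $(1-|x|/k,\,x)$, the matrix $pM(\xi_k)$ is block diagonal. Its blocks are $1$ and $t^{-k}((k-\lambda)I+\lambda J)$, where $J$ is the matrix of ones. Since $k-\lambda+\nu\lambda=k^2$ and $\kappa=\lambda/(k-\lambda)$, inversion gives
$$Q(x)=R(|x|)-c\sum_ix_i(1-x_i),$$
where
$$c=\frac{t^k(1+\kappa)}k,\qquad R(r)=\Bigl(1-\frac rk\Bigr)^2+cr-\frac{\kappa t^kr^2}{k^2}.$$
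The function $P(r)=t^r-R(r)$ vanishes at $0$ and $k$. Condition (4.1) says that $P(k-1)\ge0$ and $P(k+1)\ge0$, so it is necessary.

Assume (4.1). By Remark 2.1, $P(r)\ge0$ for all $r\ge0$ outside $(k-1,k+1)$. It remains to check points with $r=|x|\in[k-1,k+1]$. If $\theta$ is the fractional part of $r$, then $\sum x_i(1-x_i)\ge\theta(1-\theta)$. Hence $q(x)-Q(x)\ge P(r)+c\theta(1-\theta)$.

This lower bound is nonnegative at $k-1$, $k$ and $k+1$, and it is concave on each of the two unit intervals. Indeed, the first inequality of (4.1) gives $t<k/(k-1)$, and therefore
$$(\log t)^2t^r\le(t-1)^2t^k<\frac{t^k}{(k-1)^2}\le\frac{2t^k}k<R''+2c .$$
So (2.1) holds.

Finally, write (4.1) as $\kappa_-(t)\le\kappa\le\kappa_+(t)$, where
$$\kappa_-(t)=k-\frac{k^2t-t^{-k}}{k+1},\qquad\kappa_+(t)=\frac{k^2/t-t^{-k}}{k-1}-k .$$
Both functions equal $1$ at $t=1$ and decrease strictly to negative values. With $b=\log t$,
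$$\frac{k^2-1}{2k}(\kappa_+-\kappa_-)=k^2(\cosh b-1)-k\sinh b+1-e^{-kb}.$$
The right side and its first derivative vanish at $b=0$. Its second derivative is at least $k^2(e^{-b}-e^{-kb})>0$ for $b>0$. Thus $\kappa_-<\kappa_+$ on $(1,\infty)$. Since $0<\kappa<1$, the last assertion follows. ∎

**Theorem 4.1.** *Let all effects be equal. A saturated design other than the corner design is optimal on $\mathcal X$ if and only if it consists of the origin and a symmetric $(\nu,k)$-design, with $2\le k\le\nu/2$ and $t\in I(\nu,k)$.*

*Proof.* Sufficiency follows from Lemma 4.1. Conversely, let $S$ be optimal and different from the corner design. Then $S$ has a core, so $t<2$ by Corollary 3.1(i). Lemma 3.1 now gives $S\subseteq\{0,1\}^\nu$. Thus $S$ is optimal on $\{0,1\}^\nu$, and $M$ is invariant under all permutations of the factors.

Suppose that $0\in S$. Then $\ell_0(x)=p^{-1}f^{\mathsf T}(0)M^{-1}f(x)$ is a symmetric affine function. It vanishes at the other support points, so these have a common size $|s|=k\ge2$ and a common intensity. The invariance of $M$ says that they form a symmetric $(\nu,k)$-design. Corollary 3.1(i) gives $k\le\nu/2$, and Lemma 4.1 gives $t\in I(\nu,k)$.

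Suppose that $0\notin S$. By invariance, $q(x)-Q(x)=P(|x|)$ on the vertices, with $P$ as in Remark 2.1. If sizes $j$ and $j'\ge j+2$ both occurred in $S$, the divided difference of $P$ at $j-1,j,j+1,j'$ would be nonpositive. Since $S$ lies in no hyperplane, exactly two sizes $j\ge1$ and $j+1$ occur.

The numbers $\ell_s(0)$ sum to $j+1$ over the points of size $j$, and to $-j$ over the others. Hence $1\ge Q(0)>(2j+1)^2/p$, that is, $4j(j+1)<\nu$. On the other hand, some pair of factors is active in a common run, and by invariance every pair is. Therefore $(\nu+1)j(j+1)\ge\nu(\nu-1)$. These two inequalities are incompatible. ∎

**Corollary 4.1.** *Let $t\in I(\nu,k)$. A saturated optimal design exists if and only if a symmetric $(\nu,k)$-design exists. In particular, for $\nu=m^2+m+1$ and $k=m+1$ with $m\ge2$, it exists if and only if there is a projective plane of order $m$.*

*Proof.* Every optimal design has information matrix $M(\xi_k)$, and hence $p^{-1}f^{\mathsf T}(0)M^{-1}f(x)=1-|x|/k$. This excludes the corner design and all other block sizes. Now apply Theorem 4.1. ∎

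**Remark 4.1.** For the Fano plane, $(\nu,k)=(7,3)$, condition (4.1) becomes
$$1+7t^3\le9t^2,\qquad 1+10t^3\le9t^4 .$$
Both inequalities hold at $t=1.18$, where they read $12.501\ldots\le12.531\ldots$ and $17.430\ldots\le17.448\ldots$.

## 5. Model with arbitrary effects

In Lemmas 5.1–5.4, $S$ is a core on $\{0,1\}^\nu$. Put $L_n=\{i:n_i=n\}$. By Corollary 3.1(i), the $\nu$ factors are distributed over fewer than $\nu/2$ of these sets. We will show that without ties the sets are too small to hold them all.

Call two factors *adjacent* if $n_i=n_j$ and $\#(C_i\setminus C_j)=1$.

**Lemma 5.1.** *Being equal or adjacent is an equivalence relation, whose classes we call clusters. If $L_n$ contains more than one cluster, then all its factors have the same effect.*

*Proof.* Let $i$ and $l$ be distinct factors adjacent to $j$. By Corollary 3.1(iii), the two points of $C_i\triangle C_j$ agree in coordinate $l$. They differ in coordinate $j$, so exactly one of them lies in $C_j\triangle C_l$. Hence $\#(C_i\triangle C_l)=2$, and $i$ and $l$ are adjacent. The second assertion follows from Corollary 3.1(ii). ∎

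Let $G$ be a set of at least three pairwise adjacent factors in $L_n$. Sets of size $n$ that pairwise share $n-1$ elements either contain a common set of size $n-1$ or lie in a common set of size $n+1$. By Corollary 3.1(iii), there are thus a vertex $y$ and support points $s^i$, $i\in G$, of one of two types.

- *Type I:* $y_i=0$ and $s^i=y+e_i$ for all $i\in G$.
- *Type II:* $y_i=1$ and $s^i=y-e_i$ for all $i\in G$.

We call the $s^i$ the *petals* of $G$. Every other support point is constant on $G$. Let $W$ be the set of support points equal to $1$ on $G$. Then $\#W=n-1\ge1$ in type I, and $\#W=n+1-\#G$ in type II. Comparing values on $S$ shows that
$$\ell_{s^i}(x)-\ell_{s^j}(x)=\pm(x_i-x_j)\qquad(i,j\in G),\tag{5.1}$$
with the plus sign in type I and the minus sign in type II.

**Lemma 5.2.** *A cluster has at most three factors.*

*Proof.* Suppose that the factors in $G=\{1,2,3,4\}$ are pairwise adjacent, with $t_1\le\dots\le t_4$.

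In type II take $x=y-e_3-e_4$. Every petal has $q(s^i)>q(x)$. By (5.1), the barycentric coordinates of $x$ at the petals are $\mu,\mu,\mu+1,\mu+1$ for some $\mu$. Their squares sum to at least $1$, so $Q(x)>q(x)$, contrary to (2.1).

In type I, (5.1) shows that the $\ell_{s^i}(y)$ have a common value $(1-\sigma)/2$. Put $Y=Q(y)/q(y)\le1$ and $t=(t_1+t_2)/2$. The petals contribute at least $t(1-\sigma)^2$ to $Y$, so $\sigma>0$.

For $d=e_4=s^4-y$ we have $A=q(y)(Y+\sigma t_4)$, and $h_w=-\ell_w(y)$ for $w\in W$. Apply Lemma 3.2(i) to one such $w$ and use $t_4\ge t$. This gives
$$Y\ge t(1-\sigma)^2+(1-1/t)(Y+\sigma t),$$
or equivalently
$$Y\ge t^2(1-\sigma)^2+\sigma t(t-1).\tag{5.2}$$
As $Y\le1$, it follows that $t(1-\sigma)<1$.

On the other hand, (2.1) at the vertex $s^1+s^2-y$ gives $Y+2\sigma t\le t_1t_2\le t^2$. Together with (5.2) this yields $\sigma t\le t^2\sigma(1-\sigma)$. So $t(1-\sigma)\ge1$, a contradiction. ∎

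**Lemma 5.3.** *Clusters of size three occur in at most one of the sets $L_n$.*

*Proof.* Let $G\subseteq L_n$ and $G'\subseteq L_{n'}$ be such clusters, with $n\ne n'$. The three petals of $G'$ agree on $G$, whereas a nonconstant pattern on $G$ occurs at no more than one support point. So the petals of $G'$ are constant on $G$, and the two sets of petals are disjoint.

*Case 1: one of the clusters, say $G$, has $W=\emptyset$.* Then $G$ is of type II and $n=2$. Thus $n'\ge3$. Choose $i\in G$ and $j\in G'$ with the smallest effects in their clusters. Corollary 3.1(i) gives $t_j<3/2$.

The petals of $G$ have $q\ge t_i^2$, and those of $G'$ have $q\ge t_j$. At $x=e_i+e_j$, the barycentric coordinates on each set of petals have the form $\mu,\mu,\mu\pm1$. Their squares sum to at least $2/3$, so
$$\tfrac23(t_i^2+t_j)\le t_it_j .$$
The discriminant of this quadratic in $t_i$ forces $t_j\ge16/9$, a contradiction.

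*Case 2: both clusters have $W\ne\emptyset$.* Let $v$ and $v'$ be the total intensities of the petals of $G$ and $G'$. By symmetry assume $v\le v'$. Write $G=\{i,j,l\}$, where $s^i$ is the petal of least intensity. Take $d=e_i$, $t=t_i$ and $B=Av'$.

By (5.1), $h_{s^i}-\frac12(h_{s^j}+h_{s^l})=\pm1$. Moreover,
$$u(s^i)+\tfrac14\bigl(u(s^j)+u(s^l)\bigr)\le v/2 .$$
By the Cauchy–Schwarz inequality, the petals of $G$ contribute at least $2/v\ge2A/B$ to $A$. By (5.1) for $G'$, the three petals of $G'$ have a common value $h_s=g$. They contribute at least $9g^2/v'=9g^2A/B$.

Suppose that the petals of $G'$ have $s_i=1$. Summing (2.4) over them with $z=-1$ gives $B<6g$. Then $1\ge(2+9g^2)/B>2/B+B/4\ge\sqrt2$, which is false.

So they have $s_i=0$, and summing (2.4) with $z=1$ gives $B\le3(t-1)-6g$. By Lemma 3.2(i), a support point equal to $1$ on $G$ contributes a further amount of at least $(1-1/t)A$. Therefore
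$$t(2+9g^2)\le B\le3(t-1)-6g .$$
Since $9tg^2+6g\ge-1/t$, we obtain $t+1/t\ge3$. This contradicts $1<t<2$. ∎

**Lemma 5.4.** *A core has at least seven factors.*

*Proof.* Suppose that $\nu\le6$. By Corollary 3.1(i), $\nu\ge4$ and all $n_i\in\{2,3\}$. For $2\le k\le\nu/2$ the number $k(k-1)/(\nu-1)$ is not an integer. So by Theorem 4.1 the effects are not all equal. By Lemmas 5.1 and 5.2, both $L_2$ and $L_3$ are then nonempty. Hence $\nu=6$ and $\#S=7$. Call the sets $C_i$ *pairs* or *triples* according to their size.

If $L_n$ is not a single cluster, Lemma 5.1 and the invariance of $M$ give the following property.

(∗) The quantities $u(C_i)$, $u(C_i\cap C_j)$ and, for each fixed $l\notin L_n$, $u(C_i\cap C_l)$ do not depend on the choice of distinct $i,j\in L_n$.

So either $L_2$ is a single cluster or the pairs are mutually disjoint. In both cases $\#L_2\le3$.

We claim that if $L_3$ is not a single cluster, then no two of its factors are adjacent. Suppose that $C_i=V\cup\{s\}$ and $C_j=V\cup\{s'\}$, and let $l\in L_3$ lie in another cluster. By Corollary 3.1(iii), $C_l$ contains both or neither of $s$ and $s'$. If it contains neither, (∗) forces $V\subseteq C_l$, so $l$ is adjacent to $i$. If it contains both, it misses $V$. Then (∗) gives $u(s)=u(s')=u(V)$, and hence $u(C_l)>u(C_i)$. Both conclusions are impossible, which proves the claim.

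*Case 1: $\#L_3\ge4$.* By the claim and (∗), any two triples meet in exactly one point. All these intersection points have the same intensity $\omega$.

If three triples share a point, they cover $S$, and a fourth triple consists of three intersection points. Every triple then has total intensity $3\omega$, so all seven points have intensity $\omega$. By (∗), a pair must meet the three concurrent triples in equally many points. No pair does so.

Otherwise $\#L_3=4$, and there are six intersection points, each on two triples. They have equal intensities, so the two pairs must cover all of them or none. But the pairs cover at least one and at most four of them.

*Case 2: $\#L_2=\#L_3=3$.* If $L_2$ is a single cluster, then $L_3$ is not, by Lemma 5.3. Each triple contains all or none of the three petals of $L_2$. Two triples therefore lie within the other four points. Their factors are adjacent, contrary to the claim.

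So the three pairs are disjoint. Every triple meets one of them, and by (∗) it meets all three. The seventh support point is therefore $0$, and $\ell_0(x)=1-\sum_{i\in L_2}x_i$. For $d=e_l$ with $l\in L_3$, inequality (2.4) at $s=0$ and Corollary 3.1(i) give $A\le t_l-1\le1/8$. But $\sum_{C_l}h_s=1$ implies $A\ge1/3$. ∎

We now state the main result in terms of the original parameters.

**Theorem 5.1.** *Consider the first order Poisson model on $\mathcal X$ with $\beta_i\ne0$ for $1\le i\le\nu$. Suppose that a saturated design other than the corner design is locally D-optimal at $\beta$. Then at least seven factors satisfy $|\beta_i|<\log2$, and three of these factors have the same value of $|\beta_i|$.*

*Proof.* By Lemma 3.1 the design has a core, say with $\nu'$ factors. Lemma 5.4 gives $\nu'\ge7$. By Corollary 3.1(i), each factor of the core has $t_i<2$ and $2\le n_i\le\nu'/2$.

Suppose that no three of these factors have the same effect. By Lemmas 5.1 and 5.2, each $L_n$ has at most two elements, unless it is a cluster of size three. By Lemma 5.3 this happens for at most one $n$. Hence
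$$\nu'\le2(\nu'/2-1)+1=\nu'-1,$$
a contradiction. ∎

It remains to decide when the corner design is optimal. The next condition is due to Graßhoff et al. (2018) when all factors are binary, and it is automatic in the setting of Russell et al. (2009). As in Freise et al. (2020), the proof maximizes the sensitivity along contours of constant intensity.

**Theorem 5.2.** *Put $\tau_i=\exp(a_i|\beta_i|)$. The corner design is locally D-optimal on $\mathcal X$ if and only if*
$$(1+\tau_j)\,\theta^2\le\tau_i\,(\tau_j^{\theta}-1)\qquad\text{for all } i\ne j \text{ and all }\theta\in\mathcal X_j.\tag{5.3}$$
*Consequently, if $\nu\le6$ or no three of the $|\beta_i|$ coincide, a saturated locally D-optimal design exists if and only if (5.3) holds. It is then the corner design.*

*Proof.* Put $y_i=x_i/a_i$ and $v_i=\log\tau_i$. For the corner design, (2.1) reads
$$\Bigl(1-\sum_iy_i\Bigr)^2+\sum_i\tau_iy_i^2\le\prod_i\tau_i^{y_i}.\tag{5.4}$$
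At $y=e_i+\theta e_j$ this is (5.3), which is therefore necessary.

Assume (5.3). Its case $\theta=1$ says that $(\tau_i-1)(\tau_j-1)\ge2$. A continuous factor has $v_j\le2$, and if $v_j=2$ we enlarge the range of $y_j$ to $[0,\infty)$. Fix the binary coordinates and the value of $\sum v_iy_i$. The left side of (5.4) is convex, so it is largest at an extreme point of the resulting polytope. It thus suffices to treat $y=\sum_{l\in K}e_l+\theta e_j$, where $j\notin K$ and $\theta$ is in the range of $y_j$. We use induction on $r=\#K$.

For $r=0$ only a continuous factor needs checking. Let $P(\theta)=\tau_j^\theta-(1-\theta)^2-\tau_j\theta^2$. By Remark 2.1, $P(\theta)/(\theta(\theta-1))$ is increasing, and its value at $\theta=1$ is $\tau_j(v_j-2)$. So $P\ge0$ on the range of $y_j$.

For $r=1$ and $\theta\le1$, the inequality is (5.3). It extends to $\theta>1$ because $(e^{2\theta}-1)/\theta^2$ increases there.

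Now add a factor $i$ to a set $K$ with $r\ge1$, and fix $l\in K$. The left side of (5.4) grows by $\tau_i-1+2r+2\theta$. The right side grows by at least
$$(\tau_i-1)\Bigl(1+\sum_{m\in K}(\tau_m-1)+\tau_lv_j\theta\Bigr)\ge\tau_i-1+2r+2\theta .$$
Here we used $(\tau_i-1)\tau_l\ge2+2/(\tau_j-1)=2/(1-e^{-v_j})\ge2/v_j$. This proves (5.4). The last assertion follows from Theorem 5.1. ∎

**Corollary 5.1.** *On $\{0,1\}^\nu$, a saturated design other than the corner design is locally D-optimal at some $\beta$ with $\beta_1,\dots,\beta_\nu<0$ if and only if $\nu\ge7$. For every $\nu$, the set of such $\beta$ lies in a finite union of subspaces of codimension two.*

*Proof.* By Theorem 5.1 and Remark 4.1, it remains to pass from $\nu$ to $\nu+1$ factors. Let $S$ be optimal on $\{0,1\}^\nu$, and adjoin a new factor and the point $e_{\nu+1}$. On the face $x_{\nu+1}=0$, condition (2.1) is unchanged. At $(y,1)$ with $y\ne0$ it reads $t_{\nu+1}+A(y)\le t_{\nu+1}q(y)$. Since $q(y)>1$, this holds for all large $t_{\nu+1}$. ∎

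**Remark 5.1.** Theorem 5.1 does not follow from monotonicity of the intensity alone. Take three binary factors, $u=(f^{\mathsf T}(x)\beta)^{-1/4}$ and $\beta=(0.01,1,1,1)^{\mathsf T}$. For the half fraction $\{000,110,101,011\}$, formula (2.2) gives $Q<0.98<q$ at the other four vertices. So this design is D-optimal on a whole neighbourhood of $\beta$.

**Remark 5.2.** For nonzero effects, the only case not fully classified here is that in which the conclusion of Theorem 5.1 holds but the $|\beta_i|$ are not all equal. Kahle et al. (2016) also posed their question for models with interactions, and that case is not treated here.
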